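# A Short Convergence Proof for the Incremental Delayed Subgradient Method in Nonsmooth Convex–Concave Minimax Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the convergence theorem of Feesantia, Arunrat and Nimana for the incremental delayed subgradient method. The setting is theirs: a finite sum of real-valued convex–concave functions on Euclidean spaces, compact convex constraints, and bounded delays. We test each subgradient at the point reached after its update, so that one path length controls the whole error. The weighted averages of the function values, and the values at the weighted averages of the iterates, converge to the saddle value whenever the positive step sizes tend to zero and have infinite sum. The original monotonicity assumption and upper bound on the step sizes are not needed. The same inequality gives the constant-step bounds with a smaller error term.

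**Keywords:** delay; forward regret; incremental method; minimax problem; subgradient method

## 1. Introduction

This note concerns the finite-sum minimax problem

$$\min_{u\in\mathcal X}\max_{v\in\mathcal Y}F(u,v),\qquad F:=\sum_{i=1}^mF_i, \tag{1}$$

where each $F_i:\mathbb R^p\times\mathbb R^r\to\mathbb R$ is convex–concave, possibly nonsmooth, and the sets $\mathcal X\subset\mathbb R^p$ and $\mathcal Y\subset\mathbb R^r$ are nonempty, compact and convex.

For $m=1$, descent–ascent methods go back to Arrow, Hurwicz and Uzawa [1]. Nedić and Ozdaglar [2] analyzed the subgradient version with a constant step size, and Ouyang [3] treated step sizes that are square summable but not summable. Arunrat and Nimana [4] allowed subgradients computed at stale iterates. Delays were also studied by Adibi, Mitra and Hassani [5] and by Censor and Shehu [6], under smoothness assumptions that (1) need not satisfy.

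For minimizing a finite sum, Nedić and Bertsekas [7] analyzed incremental subgradient methods, which process one component at a time. Nedić, Bertsekas and Borkar [8] added delays. Feesantia, Arunrat and Nimana [9] brought both features to (1) in their incremental delayed subgradient method (IDSM). Their main result [9, Theorem 4] says that the averaged function values and the values at the averaged iterates converge to the saddle value. It assumes that the delays are at most $\tau_{\max}$ and that the step sizes $\gamma_k$ are non-increasing, tend to zero, have infinite sum, and satisfy, for some $a\in(0,1)$,

$$0<\gamma_k<\Big(\frac1{2m^2}+1+(\tau_{\max}+1)^2\Big)^{-1/a}. \tag{2}$$

The proof in [9] is the only one of this theorem that we know. It applies Young's inequality four times and bounds three squared displacements by sums of squared increments. It then reindexes a double sum using monotonicity, and absorbs the result into a negative term using (2).

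Our proof uses none of these steps, and so it needs neither monotonicity nor (2). Its core is one chain of inequalities, (8) below, which telescopes. It is also more economical than an adaptation of the classical analysis in [7,8]. That analysis expands a square at the point before the update and accounts for three errors: a quadratic step term, the motion within a cycle, and the delay. When the point after the update is used, the quadratic term does not arise. What remains is bounded by the length of a single path, the one travelled since the stale iterate.

The individual ideas are known, and our contribution is to combine them into this proof. Testing a subgradient at the next iterate is the *forward regret* device, as presented by Joulani, György and Szepesvári [10]. The projection inequality behind it is standard and is also the starting point of [9]. Bounding the cost of a delay by the motion of the iterates appears in [8,11]. The passage from two one-sided estimates to the saddle value follows [2], as it does in [3,9]; see also Freund and Schapire [12].

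Section 2 collects the textbook facts that we use. Section 3 states the method and proves the results. Section 4 works out an example for the constant-step bound, and Section 5 concludes.

## 2. Preliminaries

We use the Euclidean inner product and norm, and we write $D$ for the larger of the diameters of $\mathcal X$ and $\mathcal Y$.

A function of $(u,v)$ is *convex–concave* if it is convex in $u$ for each $v$ and concave in $v$ for each $u$. A finite convex–concave function $F$ on $\mathbb R^p\times\mathbb R^r$ has a *saddle point* on any product $\mathcal X\times\mathcal Y$ of nonempty compact convex sets [13, Corollary 37.6.2]. This is a pair $(u^*,v^*)\in\mathcal X\times\mathcal Y$ such that

$$F(u^*,v)\le F^*:=F(u^*,v^*)\le F(u,v^*)\qquad\text{for all }(u,v)\in\mathcal X\times\mathcal Y. \tag{3}$$

The number $F^*$ is the *saddle value*.

A convex function $f:\mathbb R^p\to\mathbb R$ is continuous. At every point $x$ it has a *subgradient*, that is, a vector $g$ with $f(x)-f(y)\le\langle g,x-y\rangle$ for all $y$. We write $\widetilde\nabla_uF_i(u,v)$ for a subgradient of $F_i(\cdot,v)$ at $u$, and $\widetilde\nabla_vF_i(u,v)$ for the negative of a subgradient of $-F_i(u,\cdot)$ at $v$.

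Let $x\in\mathcal X$, $d\in\mathbb R^p$ and $x^+:=P_{\mathcal X}(x-d)$, where $P_{\mathcal X}$ is the metric projection. The variational characterization of the projection reads $\langle d,x^+-u\rangle\le\langle x-x^+,x^+-u\rangle$ for all $u\in\mathcal X$. It gives

$$\|x^+-x\|\le\|d\|\qquad\text{and}\qquad 2\langle d,x^+-u\rangle\le\|x-u\|^2-\|x^+-u\|^2. \tag{4}$$

For the first inequality, take $u=x$. For the second, expand $\|(x-x^+)+(x^+-u)\|^2$.

## 3. Incremental Delayed Subgradient Method

We recall the delay assumption and the method of [9].

**Assumption 1.** *There is an integer $\tau_{\max}\ge0$ such that the delays $\tau_i^k$ and $\mu_i^k$ lie in $\{0,\dots,\tau_{\max}\}$ for all $k\ge0$ and $i=1,\dots,m$.*

**Algorithm 1 (IDSM).**

*Initialization.* Take step sizes $\gamma_k>0$ and a point $(u[0],v[0])\in\mathcal X\times\mathcal Y$. As throughout [9], put $(u[j],v[j]):=(u[0],v[0])$ for $-\tau_{\max}\le j<0$.

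*Cycle $k\ge0$.* Set $(u_1[k],v_1[k]):=(u[k],v[k])$. For $i=1,\dots,m$, set

$$
\begin{aligned}
u_{i+1}[k]&:=P_{\mathcal X}\big(u_i[k]-\gamma_k\widetilde\nabla_uF_i(u[k-\tau_i^k],v[k])\big),\\
v_{i+1}[k]&:=P_{\mathcal Y}\big(v_i[k]+\gamma_k\widetilde\nabla_vF_i(u[k],v[k-\mu_i^k])\big).
\end{aligned}
$$

End the cycle with $(u[k+1],v[k+1]):=(u_{m+1}[k],v_{m+1}[k])$.

**Remark 1.** The method is symmetric in the two variables. The pairs $(v[k],u[k])$ form a run of the IDSM on $\mathcal Y\times\mathcal X$ for the convex–concave functions $(v,u)\mapsto-F_i(u,v)$, with the two delay sequences exchanged.

### 3.1. Technical Lemmata

The first lemma is the standard subgradient bound, also stated as [9, Lemma 1]. We include a proof for completeness.

**Lemma 1.** *There is $B>0$ such that all subgradients $\widetilde\nabla_uF_i(u,v)$ and $\widetilde\nabla_vF_i(u,v)$, for $(u,v)\in\mathcal X\times\mathcal Y$ and $1\le i\le m$, have norm at most $B$.*

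**Proof.** Take closed cubes $Q$ and $Q'$ containing all points within distance $1$ of $\mathcal X$ and $\mathcal Y$, respectively. On $Q\times Q'$, convexity gives $F_i(u,v)\le\max_qF_i(q,v)$, where $q$ runs over the vertices of $Q$. The finitely many functions $F_i(q,\cdot)$ are continuous, so $F_i$ is bounded above on $Q\times Q'$. The vertices of $Q'$ give a lower bound in the same way. Hence $|F_i|\le M$ on $Q\times Q'$ for some $M>0$ and all $i$.

If $(u,v)\in\mathcal X\times\mathcal Y$ and $g=\widetilde\nabla_uF_i(u,v)\ne0$, then $\|g\|\le F_i(u+g/\|g\|,v)-F_i(u,v)\le2M$. The other variable is symmetric. □

Fix any such $B$. For $N\ge0$, put $\Gamma_N:=\sum_{k=0}^N\gamma_k$ and define the weighted averages

$$\bar u[N]:=\sum_{k=0}^N\frac{\gamma_k}{\Gamma_N}u[k],\qquad \bar v[N]:=\sum_{k=0}^N\frac{\gamma_k}{\Gamma_N}v[k],\qquad A_N:=\sum_{k=0}^N\frac{\gamma_k}{\Gamma_N}F(u[k],v[k]).$$

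By convexity, $(\bar u[N],\bar v[N])\in\mathcal X\times\mathcal Y$. With $\gamma_j:=0$ for $j<0$, let

$$s_k:=\gamma_{k-\tau_{\max}}+\dots+\gamma_k,\qquad E_N:=2m^2B^2\sum_{k=0}^N\frac{\gamma_k}{\Gamma_N}s_k.$$

**Lemma 2.** *Let Assumption 1 hold, and run the IDSM with any positive step sizes. For all $N\ge0$ and $(u,v)\in\mathcal X\times\mathcal Y$,*

$$F(\bar u[N],v)-\frac{\|v[0]-v\|^2}{2\Gamma_N}-E_N\ \le\ A_N\ \le\ F(u,\bar v[N])+\frac{\|u[0]-u\|^2}{2\Gamma_N}+E_N. \tag{5}$$

**Proof.** By Remark 1, it suffices to prove the right-hand inequality. Fix $k$ and $i$, and write

$$f:=F_i(\cdot,v[k]),\quad w:=u[k-\tau_i^k],\quad g:=\widetilde\nabla_uF_i(w,v[k]),\quad h:=\widetilde\nabla_uF_i(u[k],v[k]), \tag{6}$$

where $g$ is the subgradient used by the method.

The method travels from $w$ through $u[k]$ to $u_{i+1}[k]$ by updates belonging to cycles $j$ with $k-\tau_{\max}\le j\le k$. Cycle $j$ has $m$ updates, each of length at most $B\gamma_j$ by (4). Therefore

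$$\|u[k]-w\|\le mBs_k\qquad\text{and}\qquad\|u_{i+1}[k]-w\|\le mBs_k. \tag{7}$$

The two subgradient inequalities, followed by (7) and by (4) with $d=\gamma_kg$, give

$$
\begin{aligned}
f(u[k])-f(u)&=\big(f(u[k])-f(w)\big)+\big(f(w)-f(u)\big)\\
&\le\langle h,u[k]-w\rangle+\langle g,w-u_{i+1}[k]\rangle+\langle g,u_{i+1}[k]-u\rangle\\
&\le2mB^2s_k+\frac{\|u_i[k]-u\|^2-\|u_{i+1}[k]-u\|^2}{2\gamma_k}.
\end{aligned}\tag{8}
$$

Multiply by $\gamma_k/\Gamma_N$ and sum over $i=1,\dots,m$ and $k=0,\dots,N$. The squared distances telescope, so

$$A_N-\sum_{k=0}^N\frac{\gamma_k}{\Gamma_N}F(u,v[k])\le E_N+\frac{\|u[0]-u\|^2}{2\Gamma_N}.$$

By concavity, the sum on the left is at most $F(u,\bar v[N])$. □

### 3.2. Bounds for Constant Step Size

When $\gamma_k\equiv\gamma$, the points $\bar u[N]$ and $\bar v[N]$ are arithmetic means, denoted by $\widehat{\mathbf u}[N]$ and $\widehat{\mathbf v}[N]$ in [9]. Put

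$$R_N(u,v):=\frac{\|u[0]-u\|^2+\|v[0]-v\|^2}{2\gamma(N+1)}+4m^2B^2(\tau_{\max}+1)\gamma.$$

**Theorem 1.** *Let Assumption 1 hold, and run the IDSM on problem (1) with any constant step size $\gamma>0$. For every $N\ge0$ and every saddle point $(u^*,v^*)$,*

$$0\le F(\bar u[N],v^*)-F(u^*,\bar v[N])\le R_N(u^*,v^*)$$

*and*

$$-R_N(\bar u[N],v^*)\le F(\bar u[N],\bar v[N])-F^*\le R_N(u^*,\bar v[N]).$$

**Proof.** Here $\Gamma_N=\gamma(N+1)$ and $s_k\le(\tau_{\max}+1)\gamma$. Comparing the two ends of (5) gives

$$F(\bar u[N],v)-F(u,\bar v[N])\le R_N(u,v)\qquad\text{for all }(u,v)\in\mathcal X\times\mathcal Y. \tag{9}$$

Take $(u,v)$ to be $(u^*,v^*)$, $(\bar u[N],v^*)$ and $(u^*,\bar v[N])$ in turn, and apply (3). □

**Remark 2.** If $\gamma$ satisfies (2), then $(\tau_{\max}+1)\gamma^a<1$, and so

$$4m^2B^2(\tau_{\max}+1)\gamma<8B^2m^3\gamma^{1-a}.$$

The right-hand side is the error term in [9, Theorems 2 and 3], and the distance terms there are the same as ours. Theorem 1 therefore implies both results.

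Moreover, suppose that $D>0$ and that $N$ is fixed in advance. With $\gamma=D/\big(2mB\sqrt{(\tau_{\max}+1)(N+1)}\big)$, inequality (9) gives

$$\max_{v\in\mathcal Y}F(\bar u[N],v)-\min_{u\in\mathcal X}F(u,\bar v[N])\le4mBD\sqrt{\frac{\tau_{\max}+1}{N+1}}.$$

### 3.3. Convergence of Function Values

The main theorem contains [9, Theorem 4]. Its proof does not use Section 3.2.

**Theorem 2.** *Let Assumption 1 hold, and run the IDSM on problem (1) with positive step sizes such that $\gamma_k\to0$ and $\sum_{k=0}^\infty\gamma_k=\infty$. Then*

$$\lim_{N\to\infty}\frac{\sum_{k=0}^N\gamma_kF(u[k],v[k])}{\sum_{k=0}^N\gamma_k}=\lim_{N\to\infty}F(\bar u[N],\bar v[N])=F^*.$$

**Proof.** Let $\rho_N:=D^2/(2\Gamma_N)+E_N$. Apply (5) first at $(u^*,v^*)$, using (3), and then at $(\bar u[N],\bar v[N])$. This gives

$$|A_N-F^*|\le\rho_N\qquad\text{and}\qquad|A_N-F(\bar u[N],\bar v[N])|\le\rho_N.$$

It remains to show that $\rho_N\to0$. Since $s_k$ is a sum of $\tau_{\max}+1$ consecutive step sizes, $s_k\to0$. Given $\varepsilon>0$, choose $K$ such that $s_k\le\varepsilon$ for $k\ge K$. Then

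$$E_N\le2m^2B^2\Big(\varepsilon+\frac1{\Gamma_N}\sum_{k<K}\gamma_ks_k\Big).$$

As $\Gamma_N\to\infty$ and $\varepsilon$ is arbitrary, $\rho_N\to0$. □

**Remark 3.** Theorem 2 also holds when the points $u[j]\in\mathcal X$ and $v[j]\in\mathcal Y$ with $j<0$ are arbitrary. Their values matter only in (7) and its counterpart for $v$, and only for $k<\tau_{\max}$. For these finitely many $k$, redefine $s_k:=D/(mB)$. Then (7) holds for every $k$, we still have $s_k\to0$, and the rest of the argument is unchanged.

## 4. An Example

The single path estimate loses only an absolute factor in the worst case. Let $\mathcal X=[-1,1]$, $\mathcal Y=\{0\}$ and $F_i(u,v)=B|u|$ for every $i$, so that $F^*=0$. Put $T:=\tau_{\max}+1$ and use the cyclic delays $\tau_i^k=\mu_i^k=k\bmod T$ from the experiments in [9]. Take a constant step size $\gamma$ for which $\delta:=mB\gamma$ is at most $1/T$. Start at $u[0]=0$, and select the subgradient $-B$ at $u=0$.

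During the first $T$ cycles the stale iterate is $0$, so $u[k]$ rises by $\delta$ per cycle to $T\delta$. During the next $T$ cycles the stale iterate is $T\delta>0$, so $u[k]$ falls by $\delta$ per cycle back to $0$. The sequence is thus periodic with mean $T\delta/2$, and

$$\lim_{N\to\infty}F(\bar u[N],\bar v[N])-F^*=\tfrac12m^2B^2(\tau_{\max}+1)\gamma.$$

Hence the coefficient $4$ in $R_N$ cannot be replaced by a number smaller than $1/2$.

## 5. Conclusions

For problem (1) with bounded delays, the three theorems of [9] follow from the two-sided estimate (5). That estimate comes from two subgradient inequalities, the projection inequality and one bound on a path length. With diminishing step sizes of infinite sum, the argument needs no monotonicity, upper bound or auxiliary exponent. With a constant step size, it gives a limiting error term that is sharp up to a factor of $8$.
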